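\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\hfill$\Box$\par\medskip}

\title{On Solving Two-Stage Problems with Random Yields and Linear Ascending Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A firm produces $n$ grades of a product with independent random yields, and then allocates the output by solving a convex problem with linear ascending constraints. Wang \cite{wang} formulated this two-stage problem and suggested the stochastic gradient method, whose cost is a power of $1/\epsilon$. We ask what accuracy really costs here. For uniform, truncated normal and other piecewise analytic yield densities, we give a deterministic method that finds an $\epsilon$-optimal plan in time $N^{O(1)}2^{O(\sqrt{\log(1/\epsilon)})}$, where $N$ is the input size. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. Under the same hypothesis, a power of $1/\epsilon$ is unavoidable if the yields are discrete or if the grades are only partially ordered.
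\end{abstract}

\section{Introduction}

The subject of this paper is the two-stage problem
\[
\mbox{\bf (P)}\qquad \mbox{minimize}_{\alpha\in[0,1]^n}\quad
\Phi(\alpha)=\sum_{i=1}^n c_i\alpha_i+\E\,Q(\alpha_1U_1,\dots,\alpha_nU_n),
\]
where the yields $U_i\in[0,1]$ are independent and
\begin{equation}\label{Q}
Q(a)=\min\Big\{\sum_{i=1}^n f_i(y_i):\ \sum_{i=1}^k y_i\le\sum_{i=1}^k a_i\ \ \forall k,\quad 0\le y_i\le\beta_i\ \ \forall i\Big\}.
\end{equation}
Each $f_i$ is convex on $[0,\beta_i]$ with minimum value $0$. Units are chosen so that $c_i,\beta_i\in[0,1]$ and each $f_i$ is $1$-Lipschitz. A plan $\alpha$ is \emph{$\epsilon$-optimal} if $\Phi(\alpha)\le\min\Phi+\epsilon$.

Work on (\ref{Q}) has made each sampled scenario cheaper to solve. We ask instead how the cost of solving {\bf (P)} itself must grow as $\epsilon\to0$, if it is to stay polynomial in $n$. Let $N$ be the input size, and let each yield density have at most $q$ singular points, counting $0$ and $1$. The precise assumptions are in Section \ref{sub:app}, and logarithms are to base $2$. Our results are as follows.
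\begin{enumerate}
\item We give a deterministic method that finds an $\epsilon$-optimal plan in time
\begin{equation}\label{main}
N^{O(1)}\,2^{O\left(\sqrt{\log q\,\log(1/\epsilon)}\right)}
\end{equation}
(Theorem \ref{thm:upper}). The second factor grows more slowly than every power of $1/\epsilon$, and the implied constants do not depend on $n$.
\item Under the Exponential Time Hypothesis (ETH), we show that the exponent in (\ref{main}) is optimal up to an absolute constant, for every $q\ge2$ (Theorem \ref{thm:lower}(a)).
\item Under ETH, we show that neither the densities nor the ascending structure can be dropped. Without either one, a power of $1/\epsilon$ is necessary (Theorem \ref{thm:lower}(b),(c)).
\end{enumerate}

\subsection{An Alternative Form}

For a price $\lambda\ge0$, let $h_i(\lambda)$ be the smallest minimizer of $f_i(y)+\lambda y$ on $[0,\beta_i]$. It is nonincreasing and vanishes for $\lambda\ge1$. The next formula is an instance of the threshold decomposition of separable problems over submodular polyhedra (see \cite{bach}). We include a proof for completeness.

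\begin{lemma}\label{lem:level}
For $a\ge0$, $\displaystyle Q(a)=\int_0^1\max_{0\le k\le n}\sum_{i=1}^k\big(h_i(\lambda)-a_i\big)\,d\lambda$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:level}}
Take an optimal $y$ in (\ref{Q}). Lowering $y_i$ if necessary, we may assume $y_i\le h_i(0)$. For $0\le z<\beta_i$, we have $h_i(\lambda)>z$ exactly when the right derivative $f_i'(z)$ is below $-\lambda$. Hence
\[
\int_0^1(h_i(\lambda)-y_i)^+d\lambda=\int_{y_i}^{\beta_i}(-f_i'(z))^+dz=f_i(y_i).
\]
By feasibility, $\sum_i(h_i(\lambda)-y_i)^+\ge\sum_{i\le k}(h_i(\lambda)-a_i)$ for every $k$. It remains to find, for almost every $\lambda$, a $k$ that gives equality.

The KKT conditions provide prices $\Lambda_1\ge\dots\ge\Lambda_n\ge\Lambda_{n+1}=0$ such that $y_i$ minimizes $f_i(y)+\Lambda_iy$, and constraint $k$ is tight whenever $\Lambda_k>\Lambda_{k+1}$. For $\lambda>0$ different from these prices, let $k$ be the number of prices above $\lambda$. Then $y_i\le h_i(\lambda)$ for $i\le k$, $y_i\ge h_i(\lambda)$ for $i>k$, and $\sum_{i\le k}y_i=\sum_{i\le k}a_i$. This $k$ gives equality.
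\end{pf}

Thus $\E Q$ is an integral of expected maxima of random walks. Fix a plan $\alpha$ and put $X_i=\alpha_iU_i$. For $d\in{\mathbb R}^n$, define
\[
T_k=\sum_{i=1}^k(d_i-X_i),\qquad
\kappa(d)=\min\big\{k: T_k=\max_{0\le j\le n}T_j\big\},\qquad
\pi_k(d)=\Prob(\kappa(d)=k).
\]
With $h=(h_1,\dots,h_n)$, let
\begin{equation}\label{vg}
v=\sum_{i=1}^n\int_0^1h_i(\lambda)\,\Prob\big(\kappa(h(\lambda))\ge i\big)\,d\lambda,\qquad
g_i=c_i-\int_0^1\E\big[U_i\,{\bf 1}\{\kappa(h(\lambda))\ge i\}\big]\,d\lambda .
\end{equation}
Using the index $\kappa$ that belongs to $\alpha$ in Lemma \ref{lem:level}, we obtain
\begin{equation}\label{subgrad}
\Phi(\alpha')\ge v+g\cdot\alpha'\quad\mbox{for all }\alpha',\qquad \Phi(\alpha)=v+g\cdot\alpha .
\end{equation}
So $\Phi$ is convex and $g$ is a subgradient at $\alpha$. Since $|g_i|\le1$, the function $\Phi$ is $1$-Lipschitz in the $\ell_1$ norm.

\subsection{Assumptions and Applications}\label{sub:app}

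Let $q\ge2$ and $B\ge1$ be integers. A function $\varphi$ on $[0,1]$ is \emph{$(q,B)$-regular} if there is a set $K\subset[0,1]$ of at most $q$ rational \emph{knots}, including $0$ and $1$, such that $\varphi$ is smooth off $K$ and
\begin{equation}\label{reg}
|\varphi^{(s)}(u)|\le B^{s+1}\,s!\,\dist(u,K)^{-s},\qquad u\notin K,\quad s=0,1,2,\dots
\end{equation}
Let $N$ bound $n$, $q$, $B$ and the length of the input. We assume that each $U_i$ has a $(q,B)$-regular density $p_i$ with knot set $K_i$, and that each $h_i$ is $(N,N)$-regular. Each of these functions is given by its knots and by a routine that evaluates it to $b$ bits at a rational non-knot $u$, in time bounded by a fixed polynomial in $N$, $b$ and the length of $u$. Running times count bit operations.

By Markov's inequality, a piecewise polynomial of degree $D$ that is bounded by $B$ is regular as soon as $B\ge2D^2$. This covers uniform, triangular and histogram yields. By Cauchy's estimate on the discs $|z-u|\le\dist(u,K)/2$, truncated normal densities and bounded beta densities are regular with $q=2$ and a constant $B$ that depends on their parameters.

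{\bf Production with downward substitution.} In \cite{wang}, grade $i$ can replace any grade $j\ge i$, and the stocks $y_i$ are fixed before the demands $D_i$ are seen. Up to a constant,
\[
f_i(y)=u_i\E(D_i-y)^++o_i\E(y-D_i)^+ .
\]
Discrete and histogram demands make $h_i$ piecewise constant or piecewise linear. The exponential demands tested in \cite{wang} give $h_i(\lambda)=\E D_i\cdot\big(\ln\frac{u_i+o_i}{o_i+\lambda}\big)^+$, which is regular with knots $0,u_i,1$. If all $c_i$ are positive, every optimal plan has $c_i\alpha_i\le\Phi(0)$, so the cap $\alpha_i\le1$ can be arranged by a change of units, which rescales $\epsilon$.

{\bf Ordering from unreliable suppliers.} If $\beta_i=0$ for $i<n$, then all $n$ sources serve one demand. Problem {\bf (P)} becomes a newsvendor problem with several unreliable suppliers, of the kind studied in \cite{fy}.

\subsection{Literature Review}

The closest work is \cite{wang}, where {\bf (P)} is introduced as a variant of the model of Hsu and Bassok \cite{hsu} and serves to motivate a fast algorithm for (\ref{Q}). Other algorithms for (\ref{Q}) are given in \cite{hochbaum,vidal}. They reduce the cost of one scenario but not the number of scenarios. Stochastic gradient methods use on the order of $\epsilon^{-2}$ scenarios, or $\epsilon^{-1}$ under strong convexity \cite{njls}. The scheme of Shmoys and Swamy \cite{ss} is also polynomial in $1/\epsilon$. Quasi-Monte Carlo rules approach $\epsilon^{-1}$ for two-stage linear programs of low effective dimension \cite{hlr}. We know of no earlier method for {\bf (P)} that is polynomial in $n$ and subpolynomial in $1/\epsilon$.

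Deterministic approximation schemes exist for sums of independent variables \cite{lishi,ak}, for random longest paths in graphs of bounded treewidth \cite{ando}, and for dynamic programs with scalar states \cite{hn}. They guarantee a relative error, which we do not, and their cost is polynomial in $1/\epsilon$. Ando \cite{ando} also gives an exact algorithm for exponential edge lengths and a Taylor scheme for certain smooth ones. For one weighted sum of Bernoulli variables, a recent randomized algorithm estimates a tail probability to additive error $\epsilon$ in about $n+1/\epsilon$ operations \cite{cmmz}.

On the negative side, two-stage linear programs with independent uniform data are \#P-hard at sufficiently high accuracy \cite{hkw}. That proof, like the one of Dyer and Frieze \cite{df} for volumes, extracts a count from the inclusion--exclusion formula for a sum of uniform variables. Theorem \ref{thm:lower}(a) uses the same device. What it adds is the sharp dependence on $\epsilon$ and $q$, and hardness of finding a plan rather than a value.

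Our algorithm also has classical ingredients: Lindley's recursion \cite{lindley}, recursive numerical integration for boundary crossing probabilities \cite{amr}, and graded meshes and de la Vall\'ee Poussin means \cite{dl}. That integration against a smooth density removes kinks is used in \cite{gks,hlr}. Here the densities are not smooth. For uniform yields, $\pi_k$ is a piecewise polynomial that can have exponentially many pieces. The new step (Proposition \ref{prop:smooth} and Lemma \ref{lem:mesh}) shows that very few of its singularities are visible at a given accuracy, however different the $\alpha_i$ are in size.

\subsection{Structure of the paper}

Section \ref{sec:quad} develops a quadrature method for the integrals in (\ref{vg}). Section \ref{sec:cut} uses it as a subroutine to solve {\bf (P)}. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:conc} has closing remarks. Two standard approximation lemmas are proved in the appendix.

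\section{A Quadrature Method}\label{sec:quad}

Fix a tolerance $\delta\le1/N$ that is a power of two, and a rational plan $\alpha\in[\delta,1]^n$. Our goal in this section is to compute
\begin{equation}\label{target}
\int_0^1w(\lambda)\,\pi_k(h(\lambda))\,d\lambda,\qquad w\in\{1,h_1,\dots,h_n\},\quad 0\le k\le n .
\end{equation}
We use the parameters
\[
m=\Big\lceil\sqrt{\log(1/\delta)/\log q}\,\Big\rceil,\qquad
\theta=2^{-\lceil\sqrt{\log q\,\log(1/\delta)}\,\rceil},\qquad
R=\frac{36B}{\theta},\qquad \eta=2n^2B\delta,
\]
and we let $\ell_0$ be the largest power of two not exceeding $\delta^2/(3B)$. Work is measured by
\[
W=N\,2^{\sqrt{\log q\,\log(1/\delta)}} .
\]
Note that $\theta^m\le\delta$, $q^m\le W$, $1/\theta\le W$ and $\log(1/\delta)\le W^2$.

A \emph{block} is a nonempty set $J$ of consecutive indices, and $x(J)$ means $\sum_{l\in J}x_l$. There are at most $n^2$ blocks. Each $X(J)$ has a density bounded by $B/\delta$. The index $\kappa(d)$ is determined by the signs of the numbers $d(J)-X(J)$, so
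\begin{equation}\label{lip}
|\pi_k(d)-\pi_k(d')|\le n^2(B/\delta)\,\|d-d'\|_1 .
\end{equation}
The data enter the computation through the following lemma, proved in the appendix.

\begin{lemma}\label{lem:hp}
Let $\varphi$ be $(N,N)$-regular and $0<\tau<1/2$. In time polynomial in $N$ and $\log(1/\tau)$, one can compute nonoverlapping closed rational intervals that cover $[0,1]$ up to measure $\tau$, and on each of them a rational polynomial within $\tau$ of $\varphi$.
\end{lemma}

The method places a graded mesh on the axis of each block sum, and cuts the price axis wherever a block sum of $h(\lambda)$ meets its mesh.

\medskip\noindent\hrulefill

\noindent{\bf Algorithm 1}

\medskip\noindent{\bf Step 0: Meshes.} For each block $J$, start with the unit intervals that cover $[-1,n+1]$. For an interval $I$ of length $\ell$, let $I^*$ be the concentric interval of length $3\ell$, and put $\rho=6qBR\ell/\theta$. Call $l\in J$ \emph{wide} if $\alpha_l\ge\rho$. Accept $I$ in any of the following cases, tested in order.
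\begin{itemize}
\item Case 1: $\ell=\ell_0$.
\item Case 2: at least $m$ indices are wide.
\item Case 3: $I^*$ is at distance more than $n\rho$ from every sum $\sum_{l\ {\rm wide}}\alpha_lz_l$ with $z_l\in K_l$.
\end{itemize}
Otherwise bisect $I$ and treat both halves in the same way. Let ${\cal M}_J$ be the set of endpoints of the accepted intervals.

\medskip\noindent{\bf Step 1: Price intervals.} Apply Lemma \ref{lem:hp} to each $h_i$ with $\tau=\ell_0/(2n)$, and take the common refinement of the intervals. This gives polynomials $\tilde h_1,\dots,\tilde h_n$ on each piece. Let $D\ge1$ bound their degrees. On each piece, isolate the real roots of all nonzero polynomials $\tilde h(J)-z$ with $z\in{\cal M}_J$. Delete open rational neighborhoods of all these roots, of total length at most $\delta$. Call the remaining closed intervals \emph{price intervals}.

\medskip\noindent{\bf Step 2: Output.} Let $\tilde w$ be $1$ or $\tilde h_i$, according to $w$. On each price interval, apply the Gauss--Legendre rule with $4n^2mD$ nodes to $\tilde w(\lambda)\pi_k(\tilde h(\lambda))$, computing $\pi_k$ by Proposition \ref{prop:eval} below. Return the sum.

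\noindent\hrulefill

\begin{theorem}\label{thm:quad}
Algorithm 1 computes (\ref{target}) with error at most $N^{O(1)}\sqrt\delta$, in time polynomial in $W$ and the length of $\alpha$.
\end{theorem}

The proof rests on one definition. A compact interval $I$ is \emph{safe} for a block $J$ if
\[
\Prob\Big(X(J)\in I\ \mbox{ and }\ \dist(X_l,\alpha_lK_l)\le R|I|\ \mbox{ for all }l\in J\Big)\le\delta .
\]
A subinterval of a safe interval is safe.

\begin{proposition}\label{prop:smooth}
Let $d\in{\mathbb R}^n$, $1\le i\le n$ and $\ell>0$. Suppose that $[d(J),d(J)+\ell]$ is safe for every block $J\ni i$. Then for each $k$, the function $t\mapsto\pi_k(d+te_i)$ on $[0,\ell]$ is within $\eta$ of a polynomial of degree less than $m$.
\end{proposition}

\begin{pf}{Proposition \ref{prop:smooth}}
The idea is to move the shift $t$ from step $i$ to a nearby step whose yield is far from its knots, without changing $\kappa$. There the shift acts on a smooth density.

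\emph{Free steps.} Put $r=R\ell$. Let $\chi_l$ be the indicator of $\{x:\dist(x,\alpha_lK_l)\ge r/2\}$, convolved with $m+1$ centered uniform densities of width $r/(2m+2)$. Then $\chi_l$ is of class $C^m$ and $0\le\chi_l\le1$. It vanishes within $r/4$ of $\alpha_lK_l$ and equals $1$ at distance $3r/4$ or more. Also $|\chi_l^{(s)}|\le(8m/r)^s$ for $s\le m$.

Let $\psi_l$ be the product of $\chi_l$ and the density of $X_l$. It is $C^m$ on ${\mathbb R}$ and supported in $[0,\alpha_l]$. By (\ref{reg}), on the support of $\chi_l$ the $s$th derivative of that density is at most $(B/\alpha_l)(4Bm/r)^s$ in absolute value, for $s\le m$. Leibniz's rule gives
\begin{equation}\label{deriv}
\|\psi_l^{(m)}\|_1\le B\,(12Bm/r)^m .
\end{equation}
Given the yields, declare each step $l$ \emph{free} with probability $\chi_l(X_l)$, independently. A step that is not free has $\dist(X_l,\alpha_lK_l)\le r$.

\emph{Moving the shift.} We define a random index $\sigma$ that does not depend on $t$. If $i$ is free, let $\sigma=i$. Otherwise, let $a$ be the last free step before $i$, or $0$ if there is none. Let $b$ be the first free step after $i$, or $n+1$ if there is none. For the walk with drift $d$, put
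\[
\Delta=\max_{i\le j<b}T_j-\max_{a\le j<i}T_j .
\]
This number involves only $X_{a+1},\dots,X_{b-1}$. Let $\sigma=a$ if $\Delta>0$, and $\sigma=b$ if $\Delta<-\ell$. If $-\ell\le\Delta\le0$, we say that the construction \emph{fails}, and $\sigma$ is undefined.

On failure, $\Delta=d(J)-X(J)$ for some block $J\ni i$ with no free step, and so $X(J)\in[d(J),d(J)+\ell]$. By safety, failure has probability at most $n^2\delta$.

If the construction does not fail, we claim that, with $e_0=e_{n+1}=0$,
\begin{equation}\label{move}
\kappa(d+te_i)=\kappa(d+te_\sigma),\qquad 0\le t\le\ell .
\end{equation}
Adding $te_l$ raises $T_j$ by $t$ for all $j\ge l$. This description may also be used for $l=0$, because raising every $T_j$ does not change $\kappa$. If $\sigma=a$, the two walks in (\ref{move}) differ only at positions $a,\dots,i-1$. In both walks these positions are strictly below the best of the positions $i,\dots,b-1$, since $\Delta+t\ge\Delta>0$. If $\sigma=b$, the walks differ only at positions $i,\dots,b-1$. In both walks these are strictly below the best of the positions $a,\dots,i-1$, since $\Delta\le\Delta+t<0$. In each case the two walks have the same maximizers, which proves (\ref{move}).

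\emph{Smoothness.} By (\ref{move}), $\pi_k(d+te_i)$ is within $n^2\delta$ of $\sum_{l=0}^{n+1}F_l(t)$, where
\[
F_l(t)=\Prob\big(\sigma=l,\ \kappa(d+te_l)=k\big).
\]
The terms $F_0$ and $F_{n+1}$ are constant. For $1\le l\le n$, the event $\{\sigma=l\}$ is the intersection of $\{l\mbox{ is free}\}$ with an event $E_l$ that involves only the other steps. Let $\phi_l(x)\in[0,1]$ be the probability that $E_l$ occurs and $\kappa(d)=k$ when $X_l$ is replaced by the number $x$. By independence,
\[
F_l(t)=\int\psi_l(x)\phi_l(x-t)\,dx=\int\psi_l(x+t)\phi_l(x)\,dx .
\]
So $|F_l^{(m)}|$ is bounded by the right side of (\ref{deriv}). On $[0,\ell]$, the Taylor polynomial of $F_l$ of degree $m-1$ therefore has error at most
\[
\frac{B(12Bm\ell/r)^m}{m!}\le B\Big(\frac{12eB}{R}\Big)^m\le B\theta^m\le B\delta .
\]
The total error is at most $n^2\delta+nB\delta\le\eta$.
\end{pf}

Next we show that Step 0 produces few intervals and that they are safe.

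\begin{lemma}\label{lem:mesh}
Each ${\cal M}_J$ has $W^{O(1)}$ points and is computed in time polynomial in $W$ and the length of $\alpha$. If $x\le x'$ and $(x,x')$ contains no point of ${\cal M}_J$, then $[x-\ell_0,x'+\ell_0]$ is safe for $J$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:mesh}}
An interval of length $\ell$ is bisected only if fewer than $m$ indices are wide and $I^*$ lies within $n\rho$ of one of at most $q^m$ sums. Since $\rho/\ell=216qB^2/\theta^2$, at most $q^m(2n\rho/\ell+5)=W^{O(1)}$ intervals of each length are bisected. There are $1+\log(1/\ell_0)$ lengths. This proves the first statement.

We check that $I^*$ is safe whenever $I$ is accepted. Put $r=R|I^*|$, so that $\rho=2qBr/\theta\ge r$.
\begin{itemize}
\item In Case 1, $\Prob(X(J)\in I^*)\le3\ell_0B/\delta\le\delta$.
\item In Case 2, a wide $X_l$ is within $r$ of $\alpha_lK_l$ with probability at most $2qrB/\alpha_l\le\theta$. This happens for $m$ given wide indices with probability at most $\theta^m\le\delta$.
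\item In Case 3, suppose that every wide $X_l$ is within $r$ of $\alpha_lK_l$. The other $X_l$ lie in $[0,\rho]$. So $X(J)$ is within $n\rho$ of one of the sums, and $X(J)\notin I^*$.
\end{itemize}
Finally, $[x,x']$ lies in an accepted interval $I$, or in $(-\infty,-1]$, or in $[n+1,\infty)$. Its enlargement by $\ell_0$ then lies in $I^*$ or misses $[0,n]$, where $X(J)$ takes its values.
\end{pf}

These two results are used twice. The first use is to evaluate $\pi_k$ at a point.

\begin{proposition}\label{prop:eval}
For rational $d\in[-1,2]^n$, one can compute $\pi_k(d)$ with error at most $N^{O(1)}\sqrt\delta$, in time polynomial in $W$ and the lengths of $\alpha$ and $d$.
\end{proposition}

\begin{pf}{Proposition \ref{prop:eval}}
Ties have probability zero, so independence gives
\[
\pi_k(d)=\Prob(T_j\le T_k\ \forall j\ge k)\cdot\Prob(T_j\le T_k\ \forall j\le k).
\]
The first factor is $\pi_0$ for the steps $k+1,\dots,n$. The second is $\pi_0$ for the steps $k,\dots,1$ with drifts $\alpha_l-d_l$ and yields $1-U_l$, which are again $(q,B)$-regular. It therefore suffices to compute $\pi_0(d)$ for $d\in[-2,2]^n$.

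Let $G_i$ be the distribution function of $\max_{i-1\le j\le n}(T_j-T_{i-1})$. It is $0$ for $x<0$ and $1$ for $x\ge2n$, and $G_{n+1}={\bf 1}_{[0,\infty)}$. Lindley's recursion reads
\begin{equation}\label{lindley}
G_i(x)=\int_0^1G_{i+1}(x-d_i+\alpha_iu)\,p_i(u)\,du,\qquad x\ge0,
\end{equation}
and $\pi_0(d)=G_1(0)$.

For $x\ge0$, $G_i(x)$ is $\pi_0$ for the steps $i,\dots,n$ with drifts $(d_i-x,d_{i+1},\dots,d_n)$. Cut $[0,2n]$ at the points $d(J)-z$, where $J$ is a block starting at $i$ and $z\in{\cal M}_J$. By Lemma \ref{lem:mesh} and Proposition \ref{prop:smooth}, there are $W^{O(1)}$ pieces, and on each piece $G_i$ is within $\eta$ of a polynomial of degree less than $m$. Let $P_i$ be the orthogonal projection of $L^2[0,2n]$ onto these piecewise polynomials. Then $\|G_i-P_iG_i\|_2\le\sqrt{2n}\,\eta$.

Lemma \ref{lem:hp} gives a piecewise polynomial $\tilde p_i$, set to zero off its intervals, with $\|\tilde p_i-p_i\|_1\le\delta$ and $|\tilde p_i|\le B+1$. Put $\tilde G_{n+1}=G_{n+1}$. For $i=n,\dots,2$, let $\tilde G_i=G_i$ outside $[0,2n]$. On $[0,2n]$, obtain $\tilde G_i$ by substituting $\tilde G_{i+1}$ and $\tilde p_i$ in (\ref{lindley}), applying $P_i$, and rounding the Legendre coefficients on each piece with total $L^2$ error at most $\delta$. Each coefficient is a sum of $W^{O(1)}$ integrals of rational polynomials in $(x,u)$ over rational polygons. It can be computed exactly within the stated time, and the rounding keeps the lengths of the numbers from growing with $i$.

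Let $\varepsilon_i=\|\tilde G_i-G_i\|_{L^2({\mathbb R})}$. Since $\|P_i\|\le1$, $\|\tilde p_i\|_1\le1+\delta$ and $0\le G_{i+1}\le1$,
\[
\varepsilon_i\le(1+\delta)\varepsilon_{i+1}+\sqrt{2n}\,(\delta+\eta)+\delta .
\]
As $\delta\le1/n$, this gives $\varepsilon_2\le N^{O(1)}\delta$. We return $\int_0^1\tilde G_2(\alpha_1u-d_1)\tilde p_1(u)\,du$. By the Cauchy--Schwarz inequality, its error is at most $\delta+(B+1)\varepsilon_2/\sqrt{\alpha_1}\le N^{O(1)}\sqrt\delta$.
\end{pf}

The second use is along the curve $h(\lambda)$, where all coordinates move at once and at different speeds. For this we need one more lemma, also proved in the appendix.

\begin{lemma}\label{lem:tensor}
Let $\varphi$ be continuous on a box in ${\mathbb R}^n$. Suppose that on every segment of the box parallel to an axis, $\varphi$ is within $\eta$ of a polynomial of degree less than $m$. Then on the whole box, $\varphi$ is within $9n\eta$ of a polynomial of degree at most $3nm$ in each variable.
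\end{lemma}

\begin{pf}{Theorem \ref{thm:quad}}
By Lemmas \ref{lem:hp} and \ref{lem:mesh}, Step 1 isolates the roots of $W^{O(1)}$ rational polynomials, each of size $W^{O(1)}$. So there are $W^{O(1)}$ price intervals and nodes, and the time bound follows from Proposition \ref{prop:eval}.

The price intervals cover $[0,1]$ up to measure $2\delta$, and the integrand of (\ref{target}) lies in $[0,1]$. On a price interval, (\ref{lip}) shows that replacing $w,h$ by $\tilde w,\tilde h$ changes the integrand by at most $\tau+n^2\delta$.

Fix a price interval $[\lambda_1,\lambda_2]$. Every $h_i$ is nonincreasing, so $\tilde h(\lambda)$ stays in the box
\[
{\cal B}=\prod_{i=1}^n\big[\tilde h_i(\lambda_2)-2\tau,\ \tilde h_i(\lambda_1)+2\tau\big].
\]
For a block $J$, let $[x,x']$ be the range of $\tilde h(J)$ on $[\lambda_1,\lambda_2]$. By Step 1, $(x,x')$ contains no point of ${\cal M}_J$. Since $2n\tau=\ell_0$, every $d\in{\cal B}$ has $d(J)\in[x-\ell_0,x'+\ell_0]$, and this interval is safe by Lemma \ref{lem:mesh}. Hence Proposition \ref{prop:smooth} applies to every segment of $\cal B$ parallel to an axis.

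By Lemma \ref{lem:tensor}, $\tilde w(\lambda)\pi_k(\tilde h(\lambda))$ is then within $18n\eta$ of a polynomial in $\lambda$ of degree at most $4n^2mD$. The Gauss--Legendre rule is exact for this polynomial and has positive weights. Its error is therefore at most $36n\eta(\lambda_2-\lambda_1)$.

The weights of all the rules sum to at most $1$, so the errors from Proposition \ref{prop:eval} contribute $N^{O(1)}\sqrt\delta$. Nodes and weights can be computed to $b$ bits in time polynomial in $b$ and their number. By (\ref{lip}), $b=W^{O(1)}$ makes the resulting error at most $\delta$.
\end{pf}

We add two comments. First, the square root in (\ref{main}) comes from Lemma \ref{lem:mesh}. A block with fewer than $m$ wide steps has up to $q^m$ singular places. A block with more wide steps looks smooth, but only on scales that are smaller than those steps by a factor of about $\delta^{-1/m}$. Our choice of $m$ balances these two quantities.

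Second, the ascending structure is what allows the shift to be passed to a neighboring step in (\ref{move}), with only $n^2$ block sums that can obstruct it. Theorem \ref{thm:lower}(c) shows that some such structure is needed.

\section{Cutting Plane Method}\label{sec:cut}

We now solve {\bf (P)}. First we check that Algorithm 1 supplies both quantities in (\ref{vg}). The number $v$ is a sum of at most $n^2$ integrals of the form (\ref{target}). For $g_i$, let $\mu_i=\E U_i$. It is at least $1/(2B)$, and Lemma \ref{lem:hp} computes it to any accuracy. The expectation in (\ref{vg}) equals $\mu_i\sum_{k\ge i}\pi_k(h(\lambda))$, where $\pi_k$ is now taken with $p_i(u)$ replaced by $up_i(u)/\mu_i$. By Leibniz's rule this density is $(q,4B^2)$-regular, so Theorem \ref{thm:quad} applies to it.

We use the central-cut ellipsoid method in the following form \cite[Theorem 3.2.1]{gls}. It queries rational points $\alpha$, and receives a nonzero rational vector $a$ for each. Given $V>0$, it stops in time polynomial in $n$, $\log(1/V)$ and the lengths of the answers. It ends with an ellipsoid of volume at most $V$ that contains every $z\in[0,1]^n$ with $a\cdot(z-\alpha)\le0$ for all query--answer pairs.

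\medskip\noindent\hrulefill

\noindent{\bf Algorithm 2}

\medskip\noindent Let $\zeta=\epsilon/(8n)$, and run the ellipsoid method with $V=\zeta^n/2$. Answer a query $\alpha$ as follows.
\begin{itemize}
\item If $\alpha\notin[\zeta,1]^n$, return the outer normal of a violated bound.
\item Otherwise, use Algorithm 1 to compute $\tilde\Phi$ within $\epsilon/8$ of $\Phi(\alpha)=v+g\cdot\alpha$, and $\tilde g$ with $\|\tilde g-g\|_\infty\le\zeta$, both rounded to $O(\log(1/\zeta))$ bits. Record $(\alpha,\tilde\Phi)$. Stop if $\tilde g=0$, and otherwise return $\tilde g$.
\end{itemize}
Output the recorded pair with the least $\tilde\Phi$.

\noindent\hrulefill

\begin{theorem}\label{thm:upper}
Under the assumptions of Section \ref{sub:app}, for $0<\epsilon\le1/2$, Algorithm 2 returns an $\epsilon$-optimal plan and a number within $\epsilon$ of $\min\Phi$. It is deterministic and runs in time $N^{O(1)}2^{O(\sqrt{\log q\,\log(1/\epsilon)})}$.
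\end{theorem}

\begin{pf}{Theorem \ref{thm:upper}}
Let $\alpha^*$ be optimal and let $C=(1-2\zeta)\alpha^*+[\zeta,2\zeta]^n$. This cube lies in $[\zeta,1]^n$ and has volume $\zeta^n>V$. By the Lipschitz property, $\Phi\le\Phi(\alpha^*)+\epsilon/4$ on $C$.

Suppose that no recorded plan is $(\epsilon/2)$-optimal. For each recorded $\alpha$ and each $z\in C$, (\ref{subgrad}) gives
\[
\tilde g\cdot(z-\alpha)\le\Phi(z)-\Phi(\alpha)+n\zeta<-\epsilon/4+\epsilon/8<0 .
\]
So $\tilde g$ is never zero and the final ellipsoid contains $C$, which is impossible. Hence some recorded plan is $(\epsilon/2)$-optimal. The output plan is then $(3\epsilon/4)$-optimal, and its $\tilde\Phi$ is within $\epsilon$ of the minimum.

The number and the lengths of the queries are polynomial in $n$ and $\log(1/\epsilon)$. By Theorem \ref{thm:quad}, a tolerance $\delta\le\zeta$ with $\log(1/\delta)=O(\log(N/\epsilon))$ gives the required accuracy. Since $q\le N$,
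\[
\sqrt{\log q\,\log(N/\epsilon)}\le\log N+\sqrt{\log q\,\log(1/\epsilon)},
\]
so the total time $W^{O(1)}$ has the stated form.
\end{pf}

\section{Lower Bounds}\label{sec:lower}

ETH asserts that for some $\gamma>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\gamma n})$. We use it through Subset Sum. An instance has positive integers $a_1,\dots,a_\nu$ with sum $A$, and a target $a_0$ with $1\le a_0\le A$. By the sparsification lemma \cite{ipz} and the textbook reduction \cite[Section 34.5]{clrs}, ETH gives constants $C_0,\gamma_0>0$ such that the instances with $A\le2^{C_0\nu}$ cannot be decided in time $\nu^{O(1)}2^{\gamma_0\nu}$.

Part (c) below concerns the version of {\bf (P)} in which the grades are partially ordered. There a unit may be used for its own grade or any lower one, and $Q(a)$ is the least cost of stocks $0\le y\le\beta$ that can be supplied from $a$. For a linear order this is (\ref{Q}).

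\begin{theorem}\label{thm:lower}
Assume ETH. There is an absolute constant $\gamma>0$ such that no deterministic algorithm finds an $\epsilon$-optimal plan
\begin{itemize}
\item[(a)] in time $N^{O(1)}2^{\gamma\sqrt{\log q\,\log(1/\epsilon)}}$ under the assumptions of Section \ref{sub:app}, for any one fixed $q\ge2$ (for $q=2$, even if all yields are uniform on $[0,1]$);
\item[(b)] in time $N^{O(1)}\epsilon^{-\gamma}$, if all yields are uniform on $\{0,1\}$;
\item[(c)] in time $N^{O(1)}\epsilon^{-\gamma}$, if all yields are uniform on $[0,1]$ and the grades are partially ordered.
\end{itemize}
\end{theorem}

For (a) and (b), we need to read an expectation off a plan alone.

\begin{lemma}\label{lem:read}
Let the yields have given rational first and second moments, and variances at least $1/48$. Let $\alpha^0\in[\frac1{4n},\frac1{2n}]^n$, $b\in(0,1)$ and $0<\xi\le10^{-4}n^{-2}$ be rational. Put
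\[
S=\alpha^0\cdot U,\qquad \Gamma(b)=\E\big[S(b-S)^+\big].
\]
In polynomial time one can choose the other data of {\bf (P)}, with $(4,1)$-regular $h_i$, so that $\Gamma(b)$ can be computed within $O(n^2\xi)$ from any $\xi^4$-optimal plan.
\end{lemma}

\begin{pf}{Lemma \ref{lem:read}}
Take $\beta_i=0$ for $i<n$, $\beta_n=1$, and
\[
f_n(y)=\tfrac14(1-y)^2+\tfrac\xi2\big((b-y)^+\big)^2,\qquad c=\tfrac12\E[U(1-S)]\in[0,1]^n .
\]
Then $h_n$ is piecewise linear with four knots, and $Q(a)=f_n(\min\{1,\sum_ia_i\})$. Let $H=\frac12\E[UU^{\top}]$. Its eigenvalues lie in $[1/96,n]$. On the Euclidean ball of radius $1/(4n)$ about $\alpha^0$ we have $\alpha\ge0$ and $\sum_i\alpha_i\le1$. On this ball,
\[
\Phi(\alpha)=\mbox{const}+\tfrac12(\alpha-\alpha^0)^{\top}H(\alpha-\alpha^0)+\xi\Psi(\alpha),\qquad
\Psi(\alpha)=\tfrac12\E\big((b-\alpha\cdot U)^+\big)^2 .
\]
The function $\Psi$ is convex. Its gradient $-\E[U(b-\alpha\cdot U)^+]$ has norm at most $\sqrt n$ and is $n$-Lipschitz.

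Let $\alpha^*$ minimize $\Phi$ on the ball. From $\Phi(\alpha^*)\le\Phi(\alpha^0)$ we get $\|\alpha^*-\alpha^0\|\le192\sqrt n\,\xi\le1/(8n)$. So $\alpha^*$ is interior, it is a global minimizer, and $H(\alpha^*-\alpha^0)=-\xi\nabla\Psi(\alpha^*)$. On the ball, $\Phi(\alpha)\ge\Phi(\alpha^*)+\|\alpha-\alpha^*\|^2/192$. By convexity, every $\xi^4$-optimal plan $\hat\alpha$ is therefore within $14\xi^2$ of $\alpha^*$. It follows that
\[
\xi^{-1}(\alpha^0)^{\top}H(\hat\alpha-\alpha^0)=-\alpha^0\cdot\nabla\Psi(\alpha^0)+O(n^2\xi)=\Gamma(b)+O(n^2\xi).
\]
\end{pf}

\begin{pf}{Theorem \ref{thm:lower}}
In each part we decide Subset Sum with $\nu^{O(1)}$ calls on instances with $N=\nu^{O(1)}$. In (a) the calls have $\log q\,\log(1/\epsilon)=O(\nu^2)$, and in (b) and (c) they have $\log(1/\epsilon)=O(\nu)$. These constants are absolute, so a small enough $\gamma$ contradicts ETH.

\medskip\noindent\emph{Part (a).} We choose yields, a plan $\alpha^0$ and a spacing $\Delta\ge2^{-O(\nu)}$ so that each $\alpha_i^0U_i$ has a step density $\sum_zw_{i,z}{\bf 1}_{[z,\infty)}$ with $z\in\Delta{\mathbb Z}$. Then $S$ has density
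\[
\sum_z\omega_z\frac{(x-z)_+^{n-1}}{(n-1)!},\qquad \omega_z=\sum_{z_1+\dots+z_n=z}\ \prod_{i=1}^nw_{i,z_i}.
\]
The answer will be encoded in $\omega_t$ for a point $t\in\Delta{\mathbb Z}\cap(0,\frac12]$.
\begin{itemize}
\item Case 1: $q=2$. Take $n=\nu$, uniform yields, $\Delta=1/(4n(A+1))$ and $\alpha_i^0=\Delta(A+1+a_i)$. For $j=1,\dots,n$ in turn, take $t=\Delta(j(A+1)+a_0)$. Then $\omega_t$ is $(-1)^j/\prod_i\alpha_i^0$ times the number of solutions with $j$ elements.
\item Case 2: $q\ge3$. Let $r=\lfloor\log(q-1)\rfloor\ge\frac12\log q$, and assume $\nu\ge r$. Split the numbers into $n=\lceil\nu/r\rceil$ groups of at most $r$ each. To draw $U_i$, choose a uniformly random subset of group $i$, with sum $\sigma$, and then a uniform point of $[\sigma/(2A),1]$. This density is $(q,2)$-regular and has variance at least $1/48$. Take $\alpha_i^0=1/(2n)$, $\Delta=1/(4nA)$ and $t=\Delta a_0$. The density of $\alpha_i^0U_i$ jumps up at each $\Delta\sigma$, by at least the probability of one subset. Its only downward jump is at $2A\Delta>t$.
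\end{itemize}
In both cases, $\omega_t=0$ if there is no solution (with $j$ elements, in Case 1), and $|\omega_t|\ge2^{-\nu}$ otherwise. Integration gives
\[
\Gamma(b)=\sum_z\omega_z\left(\frac{z\,(b-z)_+^{n+1}}{(n+1)!}+\frac{n\,(b-z)_+^{n+2}}{(n+2)!}\right).
\]
Let $s=\Delta/(n+3)$, and take the finite difference of $\Gamma$ of order $n+3$ at the points
\[
t-(n+2)s,\ \dots,\ t-s,\ t,\ t+s .
\]
The terms with $z<t$ are polynomials of degree at most $n+2$ on this range, so they cancel. The terms with $z>t$ vanish. The term with $z=t$ contributes only at the last point. Hence the difference is zero if $\omega_t=0$, and otherwise its absolute value is at least $2^{-\nu}s^{n+2}/(n+2)!=2^{-O(n\nu)}$.

By Lemma \ref{lem:read}, $n+4$ calls compute this difference within $O(2^nn^2\xi)$. So we can take $\epsilon=\xi^4=2^{-O(n\nu)}$. As $n=O(\nu/\log q)$, this gives $\log q\,\log(1/\epsilon)=O(\nu^2)$.

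\medskip\noindent\emph{Part (b).} Take $\alpha^0$, $\Delta$ and $t$ as in Case 1. Now $\Gamma(b)=\sum_z\Prob(S=z)\,z\,(b-z)^+$. Its second difference at $t-\Delta/2,\,t,\,t+\Delta/2$ is $\Prob(S=t)\,t\Delta/2$. This is zero if no solution has $j$ elements, and at least $2^{-\nu-1}\Delta^2$ otherwise. Lemma \ref{lem:read} distinguishes the two with $\epsilon=2^{-O(\nu)}$.

\medskip\noindent\emph{Part (c).} Let $\Delta=1/(3A)$ and $t=\Delta a_0$. There is a grade $0$, and three grades $i,i',i''$ for each $i=1,\dots,\nu$. The only relations are $i\succ i'$, $i\succ i''$ and $0\succ i''$. Let $\beta_{i'}=1/3$ and $\beta_{i''}=\Delta a_i$, and let the other $\beta$'s be zero. Every grade has $f(y)=\beta-y$, so $Q$ is the total shortage. The unit production cost is $0$ for grade $i$, $1$ for grades $i'$ and $i''$, and a parameter $c\in[0,1]$ for grade $0$.

Setting $\alpha_i=1$ and $\alpha_{i'}=\alpha_{i''}=0$ never increases the cost of a plan, so only $x=\alpha_0$ matters. In the second stage it is optimal for grade $i$ to serve $i'$ first and $i''$ next. The demand left for grade $0$ is
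\[
Y=\sum_{i=1}^\nu\big(\Delta a_i-(U_i-\tfrac13)^+\big)^+ .
\]
The $i$th term equals each of $0$ and $\Delta a_i$ with probability at least $1/3$, and has density $1$ in between. So the law of $Y$ consists of an atom of mass at least $3^{-\nu}$ at $\Delta\sigma$ for each subset sum $\sigma$, and a part with density at most $\nu$. We must decide whether $\Prob(Y=t)>0$.

Up to a constant, the objective is $cx+\E(Y-xU_0)^+$. Its derivative is $c-\varphi(x)$, where
\[
\varphi(x)=\frac{M(x)}{2x^2},\qquad M(x)=\E\min\{x,Y\}^2 .
\]
The function $\varphi$ is nonincreasing, takes values in $[0,\frac12]$, and is $(4/\Delta)$-Lipschitz on $[\Delta/4,1]$.

Fix $x^0\in[\Delta/2,1/2]$ and $\xi\in(0,1)$. If $c\ge\varphi(x^0)+\xi$, the derivative is at least $\xi/2$ to the right of $x^0-\xi\Delta/8$. Every $x\ge x^0$ is then suboptimal by at least $\xi^2\Delta/16$. Symmetrically, if $c\le\varphi(x^0)-\xi$, the same holds for every $x\le x^0$. With $\epsilon=\xi^2\Delta/32$, each call therefore certifies either $\varphi(x^0)>c-\xi$ or $\varphi(x^0)<c+\xi$. Bisection on $c$ gives $M(x^0)$ within $O(\xi)$ after $O(\log(1/\xi))$ calls.

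Finally, $M'(x)=2x\Prob(Y>x)$ almost everywhere. For $0<s\le\Delta/2$, this gives
\[
M(t+s)-2M(t)+M(t-s)=-2ts\,\Prob(Y=t)+O(\nu s^2).
\]
Take $s$ to be a small constant times $3^{-\nu}\Delta/\nu$, and $\xi=s^2$. This decides whether $\Prob(Y=t)>0$, with $\epsilon=2^{-O(\nu)}$.
\end{pf}

\section{Conclusions}\label{sec:conc}

We have determined, under ETH, the cost of accuracy in the two-stage problem with random yields and linear ascending constraints. Among methods that are polynomial in the input size, it is $2^{\Theta(\sqrt{\log q\,\log(1/\epsilon)})}$. In particular, the power of $1/\epsilon$ paid by sampling is not inherent in this problem, although it becomes inherent with discrete yields or partially ordered grades. These are complexity results for additive error. We have not optimized the polynomial factor or tested the method numerically, and we make no claim that it is faster than sampling at moderate accuracy.

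\appendix

\section{Proofs of Lemmas \ref{lem:hp} and \ref{lem:tensor}}

\begin{pf}{Lemma \ref{lem:hp}}
Remove the points at distance less than $\tau/(2N)$ from the knot set $K$. Bisect the remaining intervals until each interval $I$ satisfies $|I|\le\dist(I,K)/(2N)$. At each depth $O(N^2)$ intervals are bisected, and the depth is $O(\log(N/\tau))$.

On a final interval, interpolate $\varphi$ at $s$ equally spaced points. By (\ref{reg}), the error is at most $\max_I|\varphi^{(s)}|\,|I|^s/s!\le N2^{-s}$. This is below $\tau/2$ for some $s=O(\log(N/\tau))$. The interpolation operator has norm $2^{O(s)}$, so it suffices to evaluate $\varphi$ to $O(s)$ bits.
\end{pf}

\begin{pf}{Lemma \ref{lem:tensor}}
Rescale the box to $[-1,1]^n$. For a function of one variable, let $S_j$ be the partial sum of degree $j$ of its Chebyshev series. The Fej\'er means $\sigma_M=\frac1M\sum_{j<M}S_j$ have norm $1$ on $C[-1,1]$. With $M=(2n+1)m$, put
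\[
V=\frac{M\sigma_M-m\sigma_m}{M-m}=\frac1{M-m}\sum_{j=m}^{M-1}S_j .
\]
This operator fixes the polynomials of degree at most $m$, produces polynomials of degree less than $M\le3nm$, and has norm at most $(M+m)/(M-m)=1+1/n$.

Let $V_i$ be $V$ acting on the $i$th variable. The hypothesis gives $\|\varphi-V_i\varphi\|_\infty\le(1+\|V\|)\eta\le3\eta$. Therefore
\[
\|\varphi-V_1\cdots V_n\varphi\|_\infty
\le\sum_{i=1}^n\|V_1\cdots V_{i-1}(\varphi-V_i\varphi)\|_\infty\le3en\eta\le9n\eta,
\]
and $V_1\cdots V_n\varphi$ is the required polynomial.
\end{pf}

\end{document}
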